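\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\Lval}{\hat L^{\mathrm{val}}}
\DeclareMathOperator{\KL}{KL}

\title{A Minimax Law for PAC-Bayesian Aggregation\\ of Subsample Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thiemann, Igel, Wintenberger, and Seldin proposed to replace one classifier trained on $n$ points by $m$ classifiers trained on random subsamples of size $r$ and weighted by minimizing a PAC-Bayesian bound. We determine how accurate such an ensemble can be when its members are empirical risk minimizers over a class of VC dimension $d$ and the data distribution is arbitrary. With $K=\min\{d+\ln m,r\}$, the minimax excess loss of randomized prediction is of order $d\ln(eK/d)/\sqrt{rK}+\sqrt{d/n}$. We also find the minimax rate of weighted majority votes, up to constant factors in the rate and in $\ln m$, and show that no other way of combining the predictions improves on it. Until $\ln m$ reaches roughly $(d^2r)^{1/3}$ voting gives no advantage, and for large $n$ minimization of the PAC-Bayes-$\lambda$ bound is optimal. Beyond this threshold voting is exponentially better. Finally, we modify the base learner so that the gain from $m$ is polynomial rather than logarithmic, and show that this is the best possible for randomized prediction. The analysis rests on a sharp estimate of the probability that empirical risk minimization does much better than usual.
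\end{abstract}

\section{Introduction}

PAC-Bayesian analysis certifies the loss of a distribution $\rho$ over a hypothesis space. When the space is finite the certificate is easy to compute and to minimize, but it can only be as good as the hypotheses in the space. \citet{TIWS17} proposed to build the space from the data. They train $m$ classifiers, each on $r$ of the $n$ available points, validate each on the points it has not seen, and choose $\rho$ by minimizing their PAC-Bayes-$\lambda$ bound. With $r$ close to the number of features and $m$ at most $n$, this was about as accurate in their experiments as a cross-validated kernel SVM, and much faster. The construction, a relative of the small votes of \citet{Bre99}, also underlies PAC-Bayesian bounds for random forests \citep{LIS19,MLIS20}.

These bounds tell us how good an ensemble is once it has been trained. They do not tell us how good it is going to be, and so three questions remain open.
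\begin{itemize}
\item To what extent can a large number of models compensate for small training sets?
\item Minimization of the PAC-Bayes-$\lambda$ bound favors the best individual models, and \citet{TIWS17} found that a majority vote added little to it. Could different weights, or a more elaborate combination of the predictions, do substantially better?
\item Is the usual training procedure the right one for a model that is going to be one of many?
\end{itemize}

We answer these questions for agnostic binary classification with a class of VC dimension $d$. Let $K=\min\{d+\ln m,r\}$ and
\begin{equation}
\label{eq:Gamma}
\Gamma(K)=d\,\ln\!\Big(\frac{eK}{d}\Big)\sqrt{\frac rK}.
\end{equation}
Table~\ref{tbl:rates} gives the minimax excess loss when the models are trained by empirical risk minimization (ERM). There is no gain until $m$ is exponential in $d$. After that, $m$ models are worth about as much as one model trained on $r\ln m/d$ points, up to a factor of $\ln^2(eK/d)$. Picking a good model is optimal until $\ln m$ reaches
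\[
K^\star=(d^2r)^{1/3}\ln^{2/3}(r/d),
\]
where voting takes over. One consequence is that for a fixed large $m$, increasing $r$ can raise the excess loss from $m^{-\Theta(1/d)}$ to at least the order of $(d/\ln m)^2$. The answer to the third question is negative. A randomly constrained version of ERM makes $m$ models worth $r\,m^{\Theta(1/d)}$ points for all $m\le(r/d)^d$, and under randomized prediction no base learner does better.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Number of models & Randomized classifier & Weighted vote, or any aggregation\\ \hline
$\ln m\lesssim d$ & $\sqrt{d/r}$ & $\sqrt{d/r}$\\ \hline
$d\lesssim\ln m\lesssim K^\star$ & $\Gamma(K)/r$ & $\Gamma(K)/r$\\ \hline
$K^\star\lesssim\ln m\le cr$ & $\Gamma(K)/r$ & $(\Gamma(K)/r)\,m^{-\Theta(1/\Gamma(K))}$\\ \hline
$\ln m\ge Cr$ & $(d/r)\ln(r/d)$ & $(d/r)\,m^{-\Theta(1/d)}$\\ \hline
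\end{tabular}
\caption{\textbf{Minimax excess loss of $m$ ERMs trained on subsamples of size $r$.} The rates hold up to constants for $d\ge18$ and $r\ge Cd$, where $c$ and $C$ are absolute constants. The term $\sqrt{d/n}$ has to be added to every entry.}
\label{tbl:rates}
\end{table}

Earlier work covers the edges of this picture. The case $m=1$ is classical VC theory. The case $m=\infty$ amounts to choosing the subsample freely. There \citet{HMSY25} obtained the rate $1/r$, up to a logarithm, for a single ERM, and votes over carefully chosen subsamples of size $O(d)$ are the basis of sample compression schemes \citep{MY16,DMY16}. Drawing subsamples until one is free of noise goes back to \citet{FB81} and \citet{KL93}, and at a constant noise rate it takes $m=e^{\Theta(r)}$ draws. In the noise-free case, \citet{Lar23} proved that bagging is optimal when $r$ is proportional to $n$. Work on parallel boosting \citep{KL24,LWY24} has shown how exponentially many non-adaptive calls to a weak learner can replace adaptive ones, and the bottom right entry of the table is in that spirit. To the best of our knowledge, the rates between these edges and the threshold $K^\star$ are new.

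After a review of the tools, we study the lower tail of the loss of ERM in Section~\ref{sec:tail}. We derive the rate for randomized classifiers in Section~\ref{sec:rand} and the rate for votes in Section~\ref{sec:vote}, and we construct the improved hypothesis space in Section~\ref{sec:anchor}.

\section{A Brief Review of PAC-Bayesian Aggregation and VC Theory}

\subsubsection*{Notations}

Examples are pairs $(x,y)\in\mathcal X\times\{-1,1\}$. The loss of a classifier $h$ under a distribution $P$ is $L_P(h)=P(h(x)\ne y)$. The sample $S$ consists of $n$ independent draws from an unknown distribution $\cD$, and $\hat P$ is its empirical distribution. We write $L=L_{\cD}$ and $\hat L=L_{\hat P}$.

The class $\cC$ has VC dimension at most $d$ and contains the two constant classifiers, so its smallest loss under any distribution is at most $1/2$. We let $L^*=\inf_{h\in\cC}L(h)$ and make the usual measurability assumptions. An ERM is a map $A$ that takes a sequence of examples to a member of $\cC$ with the fewest mistakes on it.

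Throughout, $1\le d\le r\le n$. A \emph{subsample} consists of $r$ points drawn from $S$ uniformly with replacement. The ensemble is $h_j=A(T_j)$, $j=1,\dots,m$, where the subsamples $T_j$ are independent given $S$. An \emph{aggregation rule} looks at $S$, the subsamples, and the ensemble, and returns a classifier $\hat h(x)=F(h_1(x),\dots,h_m(x))$ for some, possibly randomized, function $F$. We define
\[
\cE_{\rm any}=\sup_{\cC,A}\ \inf_{\text{rules}}\ \sup_{\cD}\ \big(\E[L(\hat h)]-L^*\big).
\]
We define $\cE_{\rm rand}$ and $\cE_{\rm vote}$ in the same way for rules that choose a distribution $\rho$ over the ensemble and predict, respectively, with $h\sim\rho$ or with the sign of $f_\rho(x)=\E_{h\sim\rho}[h(x)]$. The rules in our upper bounds do not use knowledge of $\cC$, $A$, or $d$. Our lower bounds also hold when the $T_j$ are arbitrary sets of $r$ distinct points chosen independently of the data, such as the training sets of cross-validation.

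The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. The function $x\mapsto\ln(ex)/\sqrt x$ rises from $1$ to $2/\sqrt e$ on $[1,e]$ and then decreases. Hence, for $d\le K\le K'\le r$,
\begin{equation}
\label{eq:mono}
d\le\Gamma(K)\le2\sqrt{dr},\qquad \sqrt{K/K'}\;\Gamma(K)\le\Gamma(K')\le2\Gamma(K).
\end{equation}

\subsubsection*{Change of Measure Inequality}

For any event $E$, the data processing inequality gives $\KL(\mu\|\nu)\ge\mu(E)\ln\frac1{\nu(E)}-\ln2$. We use it in the following form.

\begin{lemma}
\label{lem:com}
If $\mu(E)\ge1/2$, then $\nu(E)\ge\frac14e^{-2\KL(\mu\|\nu)}$.
\end{lemma}

\subsubsection*{PAC-Bayes-$\lambda$ Inequality}

For $r<n$, let $\Lval(h_j)$ be the loss of $h_j$ on the first $n-r$ points of $S$ that were not drawn for $T_j$. Let $\pi$ be uniform over the ensemble.

\begin{theorem}[\citealp{TIWS17}]
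\label{thm:pb}
With probability at least $1-\delta$, for all $\rho$ and all $\lambda\in(0,2)$,
\[
\E_\rho[L(h)]\le\mathcal F(\rho,\lambda):=\frac{\E_\rho[\Lval(h)]}{1-\lambda/2}+\frac{\KL(\rho\|\pi)+\ln\frac{2\sqrt{n-r}}\delta}{\lambda(1-\lambda/2)(n-r)}.
\]
\end{theorem}

\subsubsection*{VC Inequalities}

Let $\mathcal R$ be a family of sets of VC dimension at most $d$, and let $P_N$ be the empirical distribution of $N\ge d$ independent draws from $P$. Then \citep{DL01}
\begin{equation}
\label{eq:vc}
\E\sup_{R\in\mathcal R}|P_N(R)-P(R)|\le C\sqrt{d/N}.
\end{equation}
In particular, ERM on $N$ points has expected excess loss at most $C\sqrt{d/N}$. Conversely, for the class of all labelings of $d\ge2$ points, every learner has expected excess loss at least $c\sqrt{d/N}$ under some distribution \citep{DL95}.

We also need the theorem of \citet{LLS01}, in the form given by \citet{HS11}. For $\xi,\nu\in(0,1/2)$, if $N\ge C(d\ln\frac1\nu+1)/(\xi^2\nu)$, then with probability at least $0.9$ we have $|P_N(R)-P(R)|\le\xi\max\{P(R),\nu\}$ for all $R\in\mathcal R$.

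\begin{lemma}
\label{lem:rel}
Let $d\le K\le N$ and $\eta=\sqrt{K/N}$. With probability at least $0.9$, for all $R\in\mathcal R$,
\[
|P_N(R)-P(R)|\le\frac\eta4P(R)+C_0\frac{d\ln(eK/d)}{\sqrt{KN}}.
\]
\end{lemma}

\begin{proof}
Take $\xi=\eta/4$ and $\nu=C(d/K)\ln(eK/d)$ with $C$ large. If $\nu<1/2$, the theorem above applies. Otherwise $K/d$ is bounded by a constant, and the claim follows from \eqref{eq:vc} and Markov's inequality.
\end{proof}

\section{The Lower Tail of Empirical Risk Minimization}
\label{sec:tail}

Generalization bounds control the probability that ERM does badly. The best member of an ensemble is governed by the opposite tail, the probability that ERM does unusually well.

\begin{theorem}
\label{thm:tail}
Let $P$ be any distribution, $A$ any ERM, and $T\sim P^r$. For every $h^*\in\cC$ with $\tau=L_P(h^*)\le1/2$ and every $K\in[d,r]$,
\[
\Pr\Big(L_P(A(T))\le\tau+3C_0\frac{\Gamma(K)}r\Big)\ge\frac14e^{-4\tau K}\ge\frac14e^{-2K}.
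\]
\end{theorem}

The proof changes the measure on the data. If we reduce the probability of the mistakes of $h^*$ by a factor of $1-\eta$, every competitor of $h^*$ loses a fraction $\eta$ of what it gains on them. The problem then behaves like one with bounded noise, where ERM has a fast rate \citep{MN06}. The change costs only $O(\eta^2r)$ in KL divergence.

\begin{proof}
Let $Z_+$ and $Z_-$ be the sets of examples that $h^*$ classifies correctly and incorrectly. Put $\eta=\sqrt{K/r}$ and define $P'$ by the density
\[
\frac{dP'}{dP}=\frac{1-\eta\mathbf 1_{Z_-}}{1-\eta\tau}\le2.
\]
For later use we add a second component. Call a distribution $Q$ \emph{$\varepsilon$-smooth} if it is supported on $Z_+$ and $dQ/dP\le1/\varepsilon$. For such a $Q$ and $\alpha\in[0,1]$, let $\tilde P=(1-\alpha)P'+\alpha Q$. The theorem needs only $\alpha=0$.

We first bound the cost of the change. The KL divergence is at most the $\chi^2$ divergence, so
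\[
\KL(P'\|P)\le\frac{\eta^2\tau(1-\tau)}{(1-\eta\tau)^2}\le2\tau\eta^2.
\]
The density $f=d\tilde P/dP$ is at most $2+\alpha/\varepsilon$, and $\E_{P'}[\ln f]\le\KL(P'\|P)$ by Jensen's inequality. Therefore,
\begin{equation}
\label{eq:cost}
\KL(\tilde P^r\|P^r)=r(1-\alpha)\E_{P'}[\ln f]+r\alpha\E_Q[\ln f]\le2\tau K+\alpha r\ln(2+\alpha/\varepsilon).
\end{equation}

Now let $T\sim\tilde P^r$. For $h\in\cC$, let $R_\pm(h)=\{(x,y)\in Z_\pm:h(x)\ne h^*(x)\}$. Each of the two families has VC dimension at most $d$, and
\[
L_P(h)-\tau=P(R_+(h))-P(R_-(h)),\qquad L_Q(h)=Q(R_+(h)).
\]
For $h=A(T)$, the sequence $T$ has no more points in $R_+(h)$ than in $R_-(h)$. Let $\gamma=C_0\Gamma(K)/r$. By Lemma~\ref{lem:rel} applied to both families, with probability at least $0.8$,
\[
(1-\eta/4)\tilde P(R_+(h))\le(1+\eta/4)\tilde P(R_-(h))+2\gamma.
\]
We substitute the definition of $\tilde P$, use $(1+\eta/4)(1-\eta)\le1-\eta/4$, and divide by $1-\eta/4\ge3/4$. This gives
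\begin{equation}
\label{eq:key}
\frac{1-\alpha}{1-\eta\tau}\big(L_P(h)-\tau\big)+\alpha L_Q(h)\le3\gamma.
\end{equation}
For $\alpha=0$ it implies $L_P(h)\le\tau+3\gamma$. Lemma~\ref{lem:com} and \eqref{eq:cost} transfer this event from $\tilde P^r$ to $P^r$.
\end{proof}

The next theorem shows that this estimate is sharp, including its logarithm.

\begin{theorem}
\label{thm:converse}
Let $18\le d\le K\le r$. There are a class $\cC$, an ERM $A$, and a distribution $\cD$ such that
\[
\Pr\Big(L(A(T))\le L^*+c\,\frac{\Gamma(K)}r\Big)\le e^{-K},
\]
both for $T\sim\cD^r$ and for a subsample $T$ of $S\sim\cD^n$. For $K=r$ the probability is zero.

Furthermore, let $3\le d\le K\le cr$ and let $\cC$ be the class of linear classifiers in $\R^{d-1}$. Then for some $\cD$ the same inequality holds for every ERM, with $\Gamma(K)/r$ replaced by $d/\sqrt{rK}$.
\end{theorem}

Together, the two theorems say that for $C(d/r)\ln(r/d)\le\varepsilon\le c\sqrt{d/r}$, the worst-case probability that ERM has excess loss at most $\varepsilon$ is
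\[
\exp\Big(-\Theta\Big(\frac{d^2}{r\varepsilon^2}\ln^2\frac d{r\varepsilon^2}\Big)\Big).
\]

We use two lemmas, which are proved in Appendix~\ref{app:lemmas}. We refer to the elements of $[M]=\{1,\dots,M\}$ as cells. The first lemma is a variant of the random construction that \citet{KPW92} used to bound the size of $\varepsilon$-nets from below.

\begin{lemma}
\label{lem:family}
Let $v\ge16$, $M\ge100v$, and $s=\lceil\frac v{50}\ln\frac Mv\rceil$. There is a family $\cG$ of $s$-element subsets of $[M]$, of VC dimension less than $v$, such that every set of at least $M/50$ cells contains a member of $\cG$.
\end{lemma}

Call a cell \emph{lucky} if $T$ has at least $\frac1{12}\sqrt{r/M}$ more negative than positive examples in it, counted with multiplicity.

\begin{lemma}
\label{lem:lucky}
Let $M\le r/128$. Suppose that $\cD$ gives the $M$ cells equal probabilities that sum to at least $1/2$, and that the label in each cell is a fair coin. If $T\sim\cD^r$, or $T$ is a subsample of $S\sim\cD^n$, then at least $M/50$ cells are lucky with probability at least $1-3e^{-M/200}$.
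\end{lemma}

For $g\in\cG$, let $h_g$ be the classifier that is negative on $g$ and positive elsewhere. We always take $v=d-2$. Adding one classifier to a class raises its VC dimension by at most one, so $\{h_g:g\in\cG\}$ together with any three further classifiers has VC dimension at most $d$. For $M=\lceil1000K\rceil$ with $K\in[d,r]$, we have $s\ge\frac d{60}\ln\frac{eK}d$, and thus
\begin{equation}
\label{eq:gain}
s\sqrt{r/M}\ge c\,\Gamma(K).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $M=\lceil1000K\rceil$, and suppose first that $M\le r/128$. Let $\cC$ consist of the $h_g$ and the two constants. Under $\cD$, the point $x$ is uniform on $[M]$ and $\E[y|x]=\beta=\sqrt{M/(400r)}$. The positive constant is optimal. By \eqref{eq:gain}, every other member of $\cC$ has excess loss at least $\beta s/M>c\,\Gamma(K)/r$.

The subsample depends on at most $r$ distinct draws from $\cD$. Given their indices, their likelihood ratio with respect to the case of fair labels is $\prod_i(1+\beta y_i)$, and its second moment is at most $e^{\beta^2r}=e^{M/400}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:lucky}, the probability of having fewer than $M/50$ lucky cells is at most
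\[
\big(3e^{-M/200}e^{M/400}\big)^{1/2}\le\sqrt3\,e^{-5K/4}\le e^{-K}.
\]
Outside this event some $g\in\cG$ consists of lucky cells. Then $h_g$ makes fewer mistakes than the positive constant, so no ERM returns the latter.

Now suppose that $M>r/128$, which includes $K=r$. Then $\Gamma(K)\le Cd\ln(er/d)$. We use the same construction with $100r$ cells and with all labels positive. Every $T$ misses at least $99r$ cells, and hence misses some $g\in\cG$. Let $A$ return $h_g$. Its excess loss is always $s/(100r)\ge c(d/r)\ln(er/d)$.

For linear classifiers we use the first distribution and place cell $i$ at $(i,i^2,\dots,i^{d-1})$. Let $k=\lfloor(d-1)/2\rfloor$. Any set $g$ of at most $k$ cells is the negative set of the linear classifier given by $\prod_{a\in g}(i-a)^2-1/2$. If there are at least $M/50\ge k$ lucky cells, a classifier with fewer than $k$ negative cells can be improved by making one more lucky cell negative. So every ERM has at least $k$ negative cells, and its excess loss is at least $\beta k/M>cd/\sqrt{rK}$.
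\end{proof}

\section{The Minimax Rate for Randomized Classifiers}
\label{sec:rand}

We now apply the tail estimates to an ensemble.

\begin{theorem}
\label{thm:rand}
Let $K=\min\{d+\ln m,r\}$ and let $J$ minimize $\hat L(h_j)$. For all $\cC$, $A$, and $\cD$,
\[
\E[L(h_J)]-L^*\le C\Big(\frac{\Gamma(K)}r+\sqrt{\frac dn}\Big).
\]
Conversely, $\cE_{\rm rand}\ge c\big(\Gamma(K)/r+\sqrt{d/n}\big)$ for $d\ge18$.
\end{theorem}

\begin{proof}
Condition on $S$. The subsamples are then independent draws from $\hat P^r$. Let $h^*$ minimize $\hat L$ over $\cC$ and let $\Delta_j=\hat L(h_j)-\hat L(h^*)$. By \eqref{eq:vc}, $\E[\Delta_1|S]\le C\sqrt{d/r}$. If $\ln m\le4d$, this is at most $C\Gamma(K)/r$.

Otherwise let $\kappa=\min\{\frac14\ln m,r\}$, so that $d\le\kappa\le K\le5\kappa$. By Theorem~\ref{thm:tail}, each of $\Delta_2,\dots,\Delta_m$ is at most $3C_0\Gamma(\kappa)/r$ with probability at least $1/(4\sqrt m)$. The event that all of them are larger has probability at most $e^{-\sqrt m/8}$, and it is independent of $\Delta_1$. Therefore,
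\begin{equation}
\label{eq:min}
\E\big[\min_j\Delta_j\,\big|\,S\big]\le3C_0\frac{\Gamma(\kappa)}r+Ce^{-\sqrt m/8}\sqrt{\frac dr}\le C\frac{\Gamma(K)}r.
\end{equation}
The last step uses \eqref{eq:mono} and $e^{-\sqrt m/8}\le C/\sqrt{1+\ln m}\le C\sqrt{d/K}$. The upper bound follows from $\E[\hat L(h^*)]\le L^*$ and from \eqref{eq:vc} applied to $S$.

For the lower bound take the instance of Theorem~\ref{thm:converse}. The probability that some $h_j$ has excess loss at most $c\,\Gamma(K)/r$ is zero if $K=r$, and is at most $me^{-K}=e^{-d}$ otherwise. Since $\E_\rho[L(h)]\ge\min_jL(h_j)\ge L^*$, we get $\cE_{\rm rand}\ge c\,\Gamma(K)/r$. The lower bound $c\sqrt{d/n}$ holds for every learner.
\end{proof}

The PAC-Bayes-$\lambda$ bound certifies this rate, with a slightly larger term in $n$. Recall that the bound does not involve $d$ and that by Theorem~\ref{thm:pb} it is valid at its minimizer.

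\begin{corollary}
\label{cor:pb}
Let $r\le n/2$ and $\mathcal F^*=\min\{1,\inf_{\rho,\lambda}\mathcal F(\rho,\lambda)\}$. Then
\[
\E[\mathcal F^*]\le L^*+C\frac{\Gamma(K)}r+C\sqrt{\frac{d+\ln(mn/\delta)}n}.
\]
\end{corollary}

\begin{proof}
Let $B=\ln(2m\sqrt{n-r}/\delta)/(n-r)$. If $B\le1$, take the point mass at $h_J$ and $\lambda=\sqrt B$. This gives $\mathcal F^*\le\Lval(h_J)+3\sqrt B$, which also holds trivially when $B>1$. By Hoeffding's lemma, $\E[\max_j(\Lval(h_j)-L(h_j))]\le\sqrt{\ln m/(2(n-r))}$. Now apply Theorem~\ref{thm:rand}.
\end{proof}

\section{The Minimax Rate for Weighted Majority Votes}
\label{sec:vote}

A vote can be more accurate than any of its members. To describe by how much, we define for $t\ge0$
\[
G(t)=\begin{cases}\Gamma(d+t)&\text{if }d+t\le r,\\ d&\text{if }d+t>r,\end{cases}
\qquad\qquad\Psi(t)=\frac{G(t)}r\,e^{-t/G(t)}.
\]
Let $\phi(u)=\min\{1,\max\{0,1-3u\}\}$ be the ramp loss, and let $\hat\rho$ minimize $\E_{\hat P}[\phi(yf_\rho(x))]$.

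\begin{theorem}
\label{thm:vote}
There is an absolute constant $C_2$ such that for all $d\ge18$, $C_2d\le r\le n$, and $m\ge1$,
\[
c\Big(\Psi(C\ln m)+\sqrt{\frac dn}\Big)\ \le\ \cE_{\rm any}\ \le\ \cE_{\rm vote}\ \le\ C\Big(\Psi(c\ln m)+\sqrt{\frac dn}\Big).
\]
The upper bound is attained by the $\hat\rho$-weighted majority vote and holds for all $d\ge1$.
\end{theorem}

The exponential factor in $\Psi$ is of constant order as long as $t\lesssim G(t)$, that is, as long as $t\lesssim K^\star$. In this range Theorems~\ref{thm:rand} and~\ref{thm:vote} give the same rate. By Corollary~\ref{cor:pb}, minimization of the PAC-Bayes-$\lambda$ bound is then optimal among all aggregation rules, provided that $n$ is large enough for $\Gamma(K)/r$ to dominate. We note three further consequences.
\begin{itemize}
\item A randomized classifier can match the full-sample rate $\sqrt{d/n}$ only if $r\gtrsim\sqrt{nd}\,\ln(n/d)$, however large $m$ is. A vote matches it with $r=O(d)$ and $m=(n/d)^{O(d)}$.
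\item Larger training sets can be much worse. Fix $d$, take $m$ large, and let $n\to\infty$. For $r=\lceil C_2d\rceil$ the excess loss is at most $Cm^{-c/d}$. For $r=\lceil(\ln m)^3/d^2\rceil$ it is at least $c(d/\ln m)^2$.
\item Since $\Psi(t)\ge\sqrt{d/r}\,e^{-2t/d}$, matching the full-sample rate requires $m\ge(cn/r)^{cd}$. If training on $r$ points costs $r^a$ and $d\ge Ca$, the total cost $mr^a$ is thus at least $(cn)^a$. In this setting a substantial speed-up must come from properties of the class or the data beyond the VC dimension.
\end{itemize}

For the upper bound we show that ERM occasionally acts as a weak learner for a reweighting of the data that it was never given. We keep the notation of the proof of Theorem~\ref{thm:tail}.

\begin{lemma}
\label{lem:weak}
There is a constant $C_1\ge1$ with the following property. Let $h^*$ minimize $L_P$ over $\cC$. Let either $K\in[d,r]$ and $G=\Gamma(K)$, or $K=r$ and $G=d$. If $\alpha=C_1G/r\le1$, then for every $\varepsilon$-smooth $Q$ and $T\sim P^r$,
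\[
\Pr\big(L_Q(A(T))\le1/6\big)\ge\tfrac14\exp\big(-2K-2C_1G\ln(2+\alpha/\varepsilon)\big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:com} and \eqref{eq:cost}, it is enough to show that the event has probability at least $1/2$ under $\tilde P^r$. The first term of \eqref{eq:key} is nonnegative because $h^*$ is optimal. So for $G=\Gamma(K)$ and $C_1\ge18C_0$, inequality \eqref{eq:key} gives $L_Q(A(T))\le3\gamma/\alpha\le1/6$.

In the second case $\eta=1$, so $\tilde P$ is supported on $Z_+$ and $A(T)$ makes no mistakes on $T$. The number of points drawn from the component $Q$ is binomial with mean $C_1d$. For $C_1\ge16$ it is at least $C_1d/2$ with probability at least $3/4$, by Chebyshev's inequality. Given this, and for $C_1$ large, \eqref{eq:vc} and Markov's inequality show that with probability at least $3/4$ every member of $\cC$ that is correct on these points has $L_Q\le1/6$.
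\end{proof}

The weak hypotheses are combined by the smooth boosting argument of \citet{Ser03}. We include a proof of the form we need in Appendix~\ref{app:boost}.

\begin{lemma}
\label{lem:boost}
Let $\varepsilon<1/2$ and $\tau\le1/2$. Let $h_1,\dots,h_m$ be independent random classifiers with $\Pr(L_Q(h_j)\le1/6)\ge p$ for every $j$ and every $\varepsilon$-smooth $Q$. Let $k=\lceil144/\varepsilon\rceil$ and suppose that $m\ge k\lceil p^{-1}\ln(k/\varepsilon)\rceil$. Then with probability at least $1-\varepsilon$ there is a $\rho$ with $\E_P[\phi(yf_\rho(x))]\le\tau+\varepsilon$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:vote}]
Let $t=c\ln m$, with $c\le1$ to be chosen, and write $G=G(t)$. Condition on $S$, put $P=\hat P$, let $h^*$ minimize $\hat L$ over $\cC$, and let $\tau=\hat L(h^*)$. We claim that
\begin{equation}
\label{eq:ramp}
\E\Big[\min_\rho\E_{\hat P}[\phi(yf_\rho(x))]\,\Big|\,S\Big]\le\tau+C\Psi(t).
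\end{equation}

Suppose that $t\le G$. Then $\Psi(t)\ge G/(er)$. Also $d+t\le r$, since otherwise we would have $G=d$ and $r<2d$. The ramp loss of a point mass is its zero-one loss, so \eqref{eq:ramp} follows from \eqref{eq:mono} and the bound on $\E[\min_j\Delta_j|S]$ in the proof of Theorem~\ref{thm:rand}.

Suppose that $t>G$, so that $t>d\ge1$. Take $K=\min\{d+t,r\}\le2t$, $\alpha=C_1G/r$, and $\varepsilon=\alpha e^{-t/G}=C_1\Psi(t)$. For $C_2\ge4C_1^2$, \eqref{eq:mono} gives $\alpha\le1$, and hence $\varepsilon<1/2$. Since $\ln(2+e^u)\le2u$ for $u\ge1$, Lemma~\ref{lem:weak} provides the hypothesis of Lemma~\ref{lem:boost} with
\[
p=\tfrac14e^{-(4+4C_1)t}.
\]
Moreover, $r\le2t^3$. Indeed, either $r<d+t\le2t$, or $t>\Gamma(d+t)\ge\sqrt{r/(2t)}$. It follows that $1/\varepsilon\le re^t\le e^{4t}$. The number of models required by Lemma~\ref{lem:boost} is therefore at most $e^{Ct}$, which is at most $m$ when $c$ is small enough. This proves \eqref{eq:ramp}.

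The loss $\phi$ is $3$-Lipschitz and dominates the zero-one loss of the vote. The convex hull of $\cC$ has the same Rademacher complexity as $\cC$, which is at most $C\sqrt{d/n}$. By symmetrization and contraction \citep{BM02},
\[
\E\sup_{f\in\operatorname{conv}\cC}\Big(\E_{\cD}[\phi(yf(x))]-\E_{\hat P}[\phi(yf(x))]\Big)\le C\sqrt{d/n}.
\]
Together with \eqref{eq:ramp} and $\E[\tau]\le L^*$, this gives the upper bound.
\end{proof}

For the lower bound we make every model choose between fitting the noise and separating two rare points. If all of them fit the noise, their predictions on the two points coincide, and no aggregation rule can tell the points apart.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:vote}]
The bound $c\sqrt{d/n}$ holds for every learner. It remains to prove $\cE_{\rm any}\ge c\Psi(t)$ for $t=C_3\ln m$, where $C_3$ is a large constant.

We start with an observation. Let $0<\Lambda\le r$, and let $U$ be a set of probability
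\begin{equation}
\label{eq:eps}
\varepsilon=\frac\Lambda{4er}(8m)^{-1/\Lambda}\le\frac14.
\end{equation}
By Markov's inequality, $\hat P(U)\le4\varepsilon$ with probability at least $3/4$. For such a sample, the Chernoff bound shows that a subsample has $\Lambda$ or more points in $U$ with probability at most $(4er\varepsilon/\Lambda)^\Lambda=1/(8m)$. (For a set of $r$ distinct points the count is binomial with mean $r\varepsilon$, and the same bound holds directly.) So with probability at least $5/8$, all $m$ subsamples have fewer than $\Lambda$ points in $U$.

\emph{Case $d+t\le r$.} Let $K=d+\ln m$ and $M=\lceil1000K\rceil$. For large $C_2$ and $C_3$ we have $M\le r/128$. Take $\cG$ from Lemma~\ref{lem:family}, let $\Lambda=\frac s{12}\sqrt{r/M}\le r$, and define $\varepsilon$ by \eqref{eq:eps}. The input space is $[M]\cup\{u_+,u_-\}$. The points $u_+$ and $u_-$ have probability $\varepsilon$ each and labels $+1$ and $-1$. The remaining probability is spread evenly over the cells, where the labels are fair coins. The class consists of the $h_g$, the two constants, and the classifier $h^*$ that is negative only at $u_-$. The classifier $h^*$ is Bayes optimal, and it is the only member of the class that separates $u_+$ from $u_-$.

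Apply the observation to $U=\{u_-\}$ and Lemma~\ref{lem:lucky} to each subsample. Since $3me^{-M/200}\le1/8$, with probability at least $1/2$ every subsample has at least $M/50$ lucky cells and fewer than $\Lambda$ copies of $u_-$. On such a subsample some $h_g$ saves at least $\Lambda$ mistakes on the cells relative to $h^*$, and adds fewer than $\Lambda$ at $u_-$. So no $h_j$ equals $h^*$, whichever ERM is used. Every function of the predictions then has excess loss at least $\varepsilon$. The excess loss is never negative, so $\cE_{\rm any}\ge\varepsilon/2$. By \eqref{eq:gain} and \eqref{eq:mono}, $\Lambda\ge c\,\Gamma(K)\ge c\,G(t)$.

\emph{Case $d+t>r$.} Let $\Lambda=d-1\ge G(t)/2$ and define $\varepsilon$ by \eqref{eq:eps}. Let $x$ be uniform on $[0,1]$ with $y=h^*(x)$, where $h^*$ is positive exactly on $U=[0,\varepsilon]$. The class consists of $h^*$, the positive constant, and all classifiers with at most $d-2$ positive points. When a subsample has at most $d-2$ positive examples, let $A$ return the classifier that is positive exactly on them. With probability at least $1/2$ all $h_j$ are negative almost everywhere. Every function of the predictions then has loss at least $\varepsilon$, while $L^*=0$. Again $\cE_{\rm any}\ge\varepsilon/2$.

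In both cases $\Lambda\ge c\,G(t)$. The right hand side of \eqref{eq:eps} increases with $\Lambda$ and $G(t)\ge1$, so $\varepsilon\ge c\,(G(t)/r)\,m^{-C/G(t)}$, with constants that do not depend on $C_3$. Taking $C_3\ge C$ completes the proof.
\end{proof}

\section{Construction of a Better Hypothesis Space}
\label{sec:anchor}

In Theorem~\ref{thm:tail}, ERM reaches the accuracy $\Gamma(K)/r$ by waiting for favorable noise, which takes $e^{\Theta(K)}$ attempts. The same accuracy can be reached much sooner by guessing how the best classifier labels $K$ points.

Given a subsample and an integer $k\in[d,r]$, \emph{anchored ERM} draws one of the labelings that $\cC$ realizes on the first $k$ inputs, uniformly at random. It then minimizes the number of mistakes on the whole subsample among the members of $\cC$ that agree with this labeling. Covering a class through its labelings of a small sample is a standard device \citep[see][]{HKLM22}, and here it serves to localize ERM. In the \emph{anchored ensemble}, $h_1$ is an ordinary ERM and $h_2,\dots,h_m$ are anchored ERMs with $k=\max\{d,\lfloor dm^{1/(2d)}/e\rfloor\}$.

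\begin{theorem}
\label{thm:anchor}
Let $m\le(r/d)^d$ and let $J$ minimize $\hat L(h_j)$ over the anchored ensemble. For all $\cC$ and $\cD$,
\[
\E[L(h_J)]-L^*\le C\sqrt{d/r}\;m^{-1/(5d)}+C\sqrt{d/n}.
\]
Conversely, for $d\ge2$ and any $m$ there is a class $\cC$ with the following property. If each $h_j$ is computed from $T_j$ by an arbitrary, possibly randomized and improper, learner, then for some $\cD$
\[
\E\big[\min_jL(h_j)\big]-L^*\ge c\sqrt{d/r}\;m^{-8/d}.
\]
\end{theorem}

Theorem~\ref{thm:pb} holds for any base learner, and the proof of Corollary~\ref{cor:pb} carries over. So the improved rate is also attained and certified by minimizing the PAC-Bayes-$\lambda$ bound, with the same term in $n$ as in the corollary.

\begin{proof}
Let $z=m^{1/(2d)}$. If $z\le2e$, the model $h_1$ suffices. Otherwise $dz/(2e)\le k\le dz/e\le r$. Condition on $S$, put $P=\hat P$, and let $h^*$ minimize $\hat L$ over $\cC$. Let $\eta=\sqrt{k/r}$ and $\gamma=C_0\Gamma(k)/r$. We apply Lemma~\ref{lem:rel} with $K=k$ three times: to the sets $\{h\ne h^*\}$ on the first $k$ points, and to the two families $R_\pm(h)$ on all $r$ points. With probability at least $0.7$, every $h\in\cC$ that agrees with $h^*$ on the first $k$ inputs satisfies
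\[
P(h\ne h^*)\le\frac43C_0\frac{d\ln(ek/d)}k=\frac{4\gamma}{3\eta},
\]
and if it also makes no more mistakes than $h^*$ on the subsample, then
\[
L_P(h)-L_P(h^*)\le\frac\eta4P(h\ne h^*)+2\gamma\le3\gamma.
\]
By Sauer's lemma there are at most $(ek/d)^d\le\sqrt m$ labelings to choose from. So each anchored model has excess empirical loss at most $3\gamma$ with probability at least $0.7/\sqrt m$. As in \eqref{eq:min}, the smallest excess empirical loss has expectation at most
\[
3\gamma+Ce^{-\sqrt m/8}\sqrt{\frac dr}\le C\sqrt{\frac dr}\Big(\frac{\ln z}{\sqrt z}+e^{-\sqrt m/8}\Big)\le C\sqrt{\frac dr}\;m^{-1/(5d)}.
\]
The upper bound now follows from \eqref{eq:vc}.

For the converse take $b=d-1$ blocks of $q=\lceil4e^2(2m)^{4/b}\rceil$ cells each. Let $\cC$ consist of the negative constant and all classifiers with at most one negative cell per block. For $\theta\in[q]^b$, let $h_\theta$ be negative on cell $\theta_i$ of each block $i$. Under $\cD_\theta$, the point $x$ is uniform and $\E[y|x]=\beta h_\theta(x)$, where $\beta=\frac12\sqrt{b/r}$. Under $\cD_0$ we have $\E[y|x]=\beta$ instead.

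Say that $h$ is close to $\theta$ if it differs from $h_\theta$ on fewer than $b/2$ cells. A classifier that is not close to $\theta$ has excess loss at least $\beta/(2q)$ under $\cD_\theta$. Two vectors that are close to the same $h$ differ in fewer than $b/2$ coordinates, so $h$ is close to at most a fraction $2^bq^{-b/2}$ of all $\theta$. The likelihood ratio of at most $r$ draws from $\cD_\theta$ against $\cD_0$ has second moment at most
\[
\Big(1+\frac{4\beta^2}{q(1-\beta^2)}\Big)^r\le e^b.
\]
By the Cauchy--Schwarz inequality, the probability under $\cD_\theta$ that $h_j$ is close to $\theta$, averaged over $\theta$, is at most $(2e/\sqrt q)^{b/2}\le1/(2m)$. Hence for some $\theta$, with probability at least $1/2$ no $h_j$ is close to $\theta$. The expected excess loss of the best model is then at least $\beta/(4q)\ge c\sqrt{d/r}\,m^{-8/d}$.
\end{proof}

\section{Conclusion}

We have determined the minimax trade-off between the number of models and the size of their training sets for ensembles of empirical risk minimizers. Below the threshold $\ln m\asymp K^\star$, and for large samples, minimization of the PAC-Bayes-$\lambda$ bound is as good as any aggregation rule up to a constant factor. In that range further progress has to come from the base learner, and anchoring provides it. Above the threshold a weighted vote is much better than the best member of the ensemble.

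The results are worst-case statements about the zero-one loss, and we have not optimized the constants. They do not determine the rates for base learners that minimize a surrogate loss, such as soft-margin SVMs. The ramp objective that defines the optimal vote is not convex, and we do not know whether its rate can be attained in time polynomial in $m$ and $n$.

\begin{thebibliography}{21}

\bibitem[Bartlett and Mendelson(2002)]{BM02}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3, 2002.

\bibitem[Breiman(1999)]{Bre99}
L.~Breiman. Pasting small votes for classification in large databases and on-line. \emph{Machine Learning}, 36, 1999.

\bibitem[David et~al.(2016)]{DMY16}
O.~David, S.~Moran, and A.~Yehudayoff. Supervised learning through the lens of compression. In \emph{NIPS}, 2016.

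\bibitem[Devroye and Lugosi(1995)]{DL95}
L.~Devroye and G.~Lugosi. Lower bounds in pattern recognition and learning. \emph{Pattern Recognition}, 28, 1995.

\bibitem[Devroye and Lugosi(2001)]{DL01}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Fischler and Bolles(1981)]{FB81}
M.~A. Fischler and R.~C. Bolles. Random sample consensus. \emph{Communications of the ACM}, 24, 1981.

\bibitem[Hanneke et~al.(2025)]{HMSY25}
S.~Hanneke, S.~Moran, A.~Shlimovich, and A.~Yehudayoff. Data selection for ERMs. In \emph{COLT}, 2025.

\bibitem[Har-Peled and Sharir(2011)]{HS11}
S.~Har-Peled and M.~Sharir. Relative $(p,\varepsilon)$-approximations in geometry. \emph{Discrete and Computational Geometry}, 45, 2011.

\bibitem[Hopkins et~al.(2022)]{HKLM22}
M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In \emph{COLT}, 2022.

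\bibitem[Karbasi and Larsen(2024)]{KL24}
A.~Karbasi and K.~G. Larsen. The impossibility of parallelizing boosting. In \emph{ALT}, 2024.

\bibitem[Kearns and Li(1993)]{KL93}
M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 22, 1993.

\bibitem[Koml\'os et~al.(1992)]{KPW92}
J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight bounds for $\varepsilon$-nets. \emph{Discrete and Computational Geometry}, 7, 1992.

\bibitem[Larsen(2023)]{Lar23}
K.~G. Larsen. Bagging is an optimal PAC learner. In \emph{COLT}, 2023.

\bibitem[Li et~al.(2001)]{LLS01}
Y.~Li, P.~M. Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62, 2001.

\bibitem[Lorenzen et~al.(2019)]{LIS19}
S.~S. Lorenzen, C.~Igel, and Y.~Seldin. On PAC-Bayesian bounds for random forests. \emph{Machine Learning}, 108, 2019.

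\bibitem[Lyu et~al.(2024)]{LWY24}
X.~Lyu, H.~Wu, and J.~Yang. The cost of parallelizing boosting. In \emph{SODA}, 2024.

\bibitem[Masegosa et~al.(2020)]{MLIS20}
A.~R. Masegosa, S.~S. Lorenzen, C.~Igel, and Y.~Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. In \emph{NeurIPS}, 2020.

\bibitem[Massart and N\'ed\'elec(2006)]{MN06}
P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{The Annals of Statistics}, 34, 2006.

\bibitem[Moran and Yehudayoff(2016)]{MY16}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63, 2016.

\bibitem[Servedio(2003)]{Ser03}
R.~A. Servedio. Smooth boosting and learning with malicious noise. \emph{Journal of Machine Learning Research}, 4, 2003.

\bibitem[Thiemann et~al.(2017)]{TIWS17}
N.~Thiemann, C.~Igel, O.~Wintenberger, and Y.~Seldin. A strongly quasiconvex PAC-Bayesian bound. In \emph{ALT}, 2017.

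\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:family} and~\ref{lem:lucky}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Let $x=M/v\ge100$. Then $s\le\frac v{25}\ln x$, so $s/M\le\min\{1/100,x^{-1/2}\}$. Draw $N=M\cdot100^s$ independent uniformly random $s$-element subsets of $[M]$.

A fixed set of at least $M/50$ cells contains a given draw with probability at least $(1/50-s/M)^s\ge100^{-s}$. It therefore contains no draw with probability at most $e^{-M}$. By a union bound, the covering property fails with probability at most $(2/e)^M<1/2$.

If a set $Y$ of $v$ cells is shattered, there are $v$ distinct draws, one containing $Y\setminus\{y\}$ for each $y\in Y$. A draw contains $v-1$ given cells with probability at most $(s/M)^{v-1}$. Hence some $Y$ is shattered with probability at most
\[
M^vN^v(s/M)^{v(v-1)}=\big(M^2\,100^s\,(s/M)^{v-1}\big)^v.
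\]
For $v\ge16$ we have $M^2=v^2x^2\le x^{v/4}$, $100^s\le x^{3v/16}$, and $(s/M)^{v-1}\le x^{-15v/32}$. The probability is thus at most $x^{-v^2/32}<1/2$, and some outcome of the draws has both properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lucky}]
Let $I$ be the set of distinct indices drawn for $T$. For $T\sim\cD^r$ we have $|I|=r$. For a subsample, with $j=\lfloor r/4\rfloor$,
\[
\Pr(|I|\le j)\le\binom nj\Big(\frac jn\Big)^r\le e^j\Big(\frac jn\Big)^{r-j}\le e^{r/4}4^{-3r/4}\le e^{-r/2}.
\]
Condition on the indices and suppose that $|I|\ge r/4$. The examples indexed by $I$ are independent draws from $\cD$.

Call a cell light if it contains fewer than $r/(32M)$ of them. The number of these examples in a fixed set of $\lceil M/2\rceil$ cells is binomial, with mean at least $\lceil M/2\rceil r/(8M)\ge r/16$. If all these cells are light, the number is below a quarter of its mean, which has probability at most $e^{-9r/512}$ by the Chernoff bound. So, except with probability $2^Me^{-9r/512}\le e^{-M}$, at least $M/2$ cells are not light.

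Condition also on the inputs. In each cell, the surplus $W$ of negative over positive examples is a sum of independent signs weighted by their multiplicities. In a cell that is not light, its variance is $\sigma^2\ge r/(32M)$, and $\E[W^4]\le3\sigma^4$. The Paley--Zygmund inequality and symmetry give $\Pr(W\ge\sigma/2)\ge3/32$, and $\sigma/2\ge\frac1{12}\sqrt{r/M}$. The surpluses of different cells are independent, and the number of lucky cells has mean at least $3M/64$. By the Chernoff bound it is at least $3M/128\ge M/50$, except with probability $e^{-3M/512}$. Each of the three failure probabilities is at most $e^{-M/200}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:boost}}
\label{app:boost}

Split the classifiers into $k$ batches of size at least $p^{-1}\ln(k/\varepsilon)$. Let $\psi(u)=e^u$ for $u\le0$ and $\psi(u)=1+u$ for $u>0$, so that $\psi'(u)=\min\{1,e^u\}$. The function $\ln\psi'$ is nondecreasing and $1$-Lipschitz. Hence, for $|a|\le1$,
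\begin{equation}
\label{eq:psi}
\psi(u+a)-\psi(u)\le\psi'(u)(e^a-1)\le\psi'(u)(a+a^2).
\end{equation}

We maintain a function $u$ on $Z_+$, initially zero, and set $W=\E_P[\psi'(u)\mathbf 1_{Z_+}]$. Initially $W=1-\tau>\varepsilon$. As long as $W>\varepsilon$, the distribution $Q$ with density $\psi'(u)\mathbf 1_{Z_+}/W$ is $\varepsilon$-smooth. We take a classifier $h$ with $L_Q(h)\le1/6$ from the next batch and add
\[
a=\tfrac1{12}\big(\mathbf 1\{h(x)\ne y\}-\tfrac13\big)
\]
to $u$. The batch is independent of $Q$, so it contains no such classifier with probability at most $\varepsilon/k$. With probability at least $1-\varepsilon$ this never happens.

In each round $\E_Q[a]\le-1/72$ and $a^2\le1/144$. By \eqref{eq:psi}, the potential $\E_P[\psi(u)\mathbf 1_{Z_+}]$ drops by at least $W/144>\varepsilon/144$. The potential is nonnegative and starts at a value of at most $1$, so the process stops within $k$ rounds.

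At that point $P(Z_+\cap\{u\ge0\})\le W\le\varepsilon$. Let $\rho$ be uniform over the chosen classifiers. On $Z_+\cap\{u<0\}$ fewer than a third of them are wrong, so $yf_\rho(x)>1/3$ and the ramp loss is zero. The remaining examples have probability at most $\tau+\varepsilon$. \qed

\end{document}
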